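# Optimal Sampling of α-Escort Distributions via the Trace of the α-Fisher Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-Cramér–Rao inequalities of information geometry concern unbiased estimation of the escort $p^{(\alpha)}\propto p^\alpha$ of a distribution $p$. They do not say how many observations of an unknown $p$ such an estimate requires. We answer this question for estimates that are themselves probability distributions, or equivalently for the generation of one exact draw from $p^{(\alpha)}$. Let $K$ and $L$ be the sum and the maximum of the ratios $p^{(\alpha)}(x)/p(x)$. To within $L$, the sum $K$ is the trace of the α-Fisher matrix relative to the Fisher matrix. We show that every exact sampler reads at least $(\lceil\alpha\rceil-\alpha)K$ observations on average, at every $p$. For each $\varepsilon>0$, we construct one sampler that reads at most $(\lceil\alpha\rceil-\alpha+\varepsilon)K+O_{\alpha,\varepsilon}(L)$ on average, at every $p$. For $\alpha>1$ it needs no knowledge of the alphabet. A Bayesian argument gives a converse for samplers with vanishing error. Consequently, for $\alpha>1$, the minimax cost on $d$ letters is $(\lceil\alpha\rceil-\alpha)d+o(d)$, a sawtooth function of the order.

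**Index Terms:** Bayesian bounds, Bernoulli factory, escort distribution, Fisher information, sequential estimation.

## I. Introduction

The *α-escort* of a probability distribution $p$ on an alphabet $\mathcal X$ is

$$p^{(\alpha)}(x):=\frac{p(x)^\alpha}{\sum_y p(y)^\alpha}.$$

It is the distribution $p$ at temperature $1/\alpha$. It determines the optimal lengths in Campbell's coding problem [1], and it underlies the relative α-entropy that measures mismatch in guessing [2]. On a parametric family, that divergence induces the *α-Fisher matrix*

$$G^{(\alpha)}(\theta):=\mathrm{Cov}_{p_\theta^{(\alpha)}}\big[\nabla_\theta\log p_\theta(X)\big].$$

Kumar and Mishra [3] used this matrix to bound the variance of an unbiased estimator for the escort that is built from an estimator for $p$. Mishra and Kumar [4] developed a Bayesian counterpart. In both works, the passage from $p$ to its escort uses the weight $p/p^{(\alpha)}$, which depends on the unknown distribution. This leaves open what the passage costs when only data are available.

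An unbiased estimate of $p^{(\alpha)}$ that is a probability vector yields an exact draw from $p^{(\alpha)}$. Conversely, the indicator vector of an exact draw is such an estimate. The question therefore belongs to the theory of Bernoulli factories [5], [6] and of their extension to dice [7].

For integer orders, a recent preprint [8] gives an exact sampler whose cost is at the collision scale, that is, the waiting time until some letter has occurred α times. For $0<\alpha<2$, one can combine rejection with Mendo's factory for fractional powers [9]. For $\alpha>2$, rejection from $p$ takes about $d^{\alpha-1}$ proposals at the uniform distribution on $d$ letters. The usual converse tool is Wolfowitz's sequential Cramér–Rao inequality [10], as used in [9]. At the uniform distribution it gives only the constant $\alpha^2$. In the related problem of estimating Rényi entropy, Acharya et al. [11] discovered a gap between integer and non-integer orders, and Wang [12] determined the sample complexity up to constant factors.

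In this paper, we find the cost of escort sampling at every distribution and every non-integer order. Put

$$K:=\sum_x\frac{p^{(\alpha)}(x)}{p(x)},\qquad L:=\max_x\frac{p^{(\alpha)}(x)}{p(x)},$$

and let $T$ be the number of observations read. We prove

$$(\lceil\alpha\rceil-\alpha)K\ \le\ E_p[T]\ \le\ (\lceil\alpha\rceil-\alpha+\varepsilon)K+C_{\alpha,\varepsilon}L .$$

The left side holds for all exact samplers, and the right side for one sampler that does not depend on $p$. This gives the order of the cost at every $p$, and its leading constant whenever $K/L$ is large. On a large alphabet of $d$ letters, the worst-case cost is about $0.01d$ at $\alpha=1.99$, of order $\sqrt d$ at $\alpha=2$, and about $0.99d$ at $\alpha=2.01$.

The construction borrows three ideas: a heavy-tailed waiting time to produce a fractional power [9], linear extrapolation of count statistics [13], [14], and conditioning on the counts of a longer sample [6], [15]. We claim no novelty for the upper bound at integer orders.

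Section II fixes the model. Section III proves the converse for exact samplers, and Section IV gives a Bayesian converse for approximate ones. Section V builds the sampler. The main result is in Section VI, and Section VII concludes.

## II. Preliminaries on Escort Sampling

Let $\mathcal X$ be finite or countable, with at least two letters, and let $\mathcal P$ be the set of strictly positive distributions on it. Fix $\alpha>0$, $\alpha\ne1$. When $\alpha<1$ we assume that $\mathcal X$ is finite. The size of a finite alphabet is denoted by $d$. Throughout,

$$a:=\lfloor\alpha\rfloor,\qquad m:=\lceil\alpha\rceil,\qquad \beta:=\alpha-a,\qquad \kappa:=m-\alpha .$$

We write $q:=p^{(\alpha)}$, $Z_r:=\sum_xp(x)^r$ and $\|p\|_r:=Z_r^{1/r}$. Thus $K=Z_{\alpha-1}/Z_\alpha$, which may be infinite. The positive and negative parts of $z$ are $z_+$ and $z_-$.

A *sampler* reads independent draws from $p$ and may use auxiliary randomness. It stops after $T$ draws and returns a letter $Y$. The stopping time $T$ must be almost surely finite for every $p\in\mathcal P$. The *cost* at $p$ is $E_p[T]$. The sampler is *exact* if $Y$ has law $p^{(\alpha)}$ for every $p\in\mathcal P$.

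To interpret $K$, take $\mathcal X=\{1,\dots,d\}$ with coordinates $\theta_i=\log(p(i)/p(d))$, $i<d$. The entries of $G^{(\alpha)}$ are $q(i)\delta_{ij}-q(i)q(j)$, and those of $[G^{(1)}]^{-1}$ are $\delta_{ij}/p(i)+1/p(d)$. Hence

$$\operatorname{tr}\big([G^{(1)}]^{-1}G^{(\alpha)}\big)=\sum_x\frac{q(x)(1-q(x))}{p(x)}\in[K-L,\ K].\tag{1}$$

The Fisher matrix of the escort family is $\alpha^2G^{(\alpha)}$. The sequential Cramér–Rao bound on the cost is therefore $\alpha^2$ times the *largest eigenvalue* of the matrix in (1). That eigenvalue is at most $L$, because $\mathrm{Var}_qf\le L\,\mathrm{Var}_pf$ for every $f$.

We use two standard devices. First, we attach to the draws the arrival times of an auxiliary Poisson process of rate one. A *batch of length $t$* consists of the fresh draws in a time interval of length $t$. Its letter counts are independent Poisson variables with means $tp(x)$. By optional stopping, reading up to a stopping time $\sigma$ costs $E[\sigma]$.

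Second, a *trial* is a procedure that reads fresh draws and either returns a letter or fails. Suppose that it returns each $x$ with probability $c(p)p(x)^\alpha$, where $c(p)>0$. Repeating it independently until the first success gives an exact sampler, and Wald's identity gives

$$E_p[T]=\frac{\text{cost of one trial}}{c(p)Z_\alpha}.\tag{2}$$

## III. A Trace Version of the α-Cramér–Rao Inequality

The first result replaces the largest eigenvalue by the trace. It uses the fact that letter counts are integers.

**Theorem 1.** *Every exact sampler has almost surely read its output letter at least $m$ times. Moreover, for every $p\in\mathcal P$,*

$$E_p[T]\ \ge\ \kappa K+\alpha\sum_x\frac{q(x)^2}{p(x)}.$$

*Proof.* Fix $x$, and let $N_x$ be its count among the first $T$ draws. Multiply $p(x)$ by $z>0$ and renormalize. Exactness at the new distribution, written with the stopped likelihood ratio, gives

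$$E_p\Big[z^{N_x}\big(1+(z-1)p(x)\big)^{-T}\ \Big|\ Y=x\Big]=\frac{z^\alpha}{1+(z^\alpha-1)q(x)}.\tag{3}$$

For $z<1$, the left side is at least $z^jP_p(N_x=j\mid Y=x)$, and the right side is at most $z^\alpha/(1-q(x))$. Letting $z\downarrow0$ excludes every $j<\alpha$. Hence $N_x\ge m$ on $\{Y=x\}$.

For $z>1$, insert $N_x\ge m$ in (3) and apply Jensen's inequality:

$$E_p[T\mid Y=x]\,\log\big(1+(z-1)p(x)\big)\ \ge\ \kappa\log z+\log\big(1+(z^\alpha-1)q(x)\big).$$

Dividing by $z-1$ and letting $z\downarrow1$ yields $p(x)E_p[T\mid Y=x]\ge\kappa+\alpha q(x)$. Multiply by $q(x)/p(x)$ and sum over $x$. ∎

## IV. The Converse in the Bayesian Setting

The factor $\kappa$ persists when a vanishing error is allowed. As in [4], it is convenient to work with unnormalized positive measures.

Let $\alpha$ be a non-integer, fix $h\in(0,1/3)$, and put $\ell:=h^{2/\beta}$. Let $w_1,\dots,w_d$ be independent, each equal to $1$, $1+h$ and $\ell$ with probabilities $1-2h$, $h$ and $h$. The prior is the law of $p=w/\sum_xw_x$.

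**Theorem 2.** *Consider samplers on $d$ letters whose total variation error, averaged over this prior, is $\delta_d\to0$. Their average cost satisfies*

$$\liminf_{d\to\infty}\frac{E[T]}d\ \ge\ (1-2h)\,\frac{E[w_1]}{E[w_1^\alpha]}\cdot\frac{1-(1+h)^{-\kappa}-h^2}{h}.$$

*The right side tends to $\kappa$ as $h\to0$.*

*Proof.* Given $w$, attach to the draws the arrival times of an independent Poisson process of rate $\sum_xw_x$, hidden from the sampler. The letters then arrive as independent Poisson processes with rates $w_x$. Let $\tau$ be the time of the $T$-th draw, with $\tau=0$ if $T=0$. With $\bar w:=\sum_xw_x/d$, we have $E[T]/d=E[\bar w\tau]$.

Let $E_{x,z}$ denote expectation conditional on $w_x=z$. Changing this one rate from $1$ to $z$ gives

$$F(z):=\sum_xE_{x,z}\big[1_{\{Y=x\}}\big]=\sum_xE_{x,1}\big[1_{\{Y=x\}}z^{N_x}e^{-(z-1)\tau}\big].\tag{4}$$

Each of the three values of $z$ has prior probability at least $h$. So $F(z)$ differs from $\sum_xE_{x,z}[q(x)]$ by at most $2\delta_d/h$. The law of large numbers and bounded convergence now give

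$$F(z)\to z^\alpha/E[w_1^\alpha],\qquad z\in\{1,\,1+h,\,\ell\}.\tag{5}$$

Since either $N_x\ge m$ or $N_x\le a$,

$$e^{-h\tau}\le(1+h)^{N_x-m}e^{-h\tau}+\ell^{N_x-a}e^{(1-\ell)\tau}.$$

Together with (4), this implies

$$\begin{aligned}E[1-e^{-h\tau}]&\ge(1-2h)\sum_xE_{x,1}\big[1_{\{Y=x\}}(1-e^{-h\tau})\big]\\&\ge(1-2h)\big[F(1)-(1+h)^{-m}F(1+h)-\ell^{-a}F(\ell)\big].\end{aligned}$$

By (5), the last bracket tends to $(1-(1+h)^{-\kappa}-h^2)/E[w_1^\alpha]$. Finally, $\tau\ge(1-e^{-h\tau})/h$, the latter variable is bounded, and $\bar w\to E[w_1]$ in $L^1$. The claim follows. ∎

## V. Construction of an Exact Sampler

Let $\pi(\lambda):=\lambda^me^{-\lambda}/m!$. For non-integer $\alpha$,

$$\int_0^\infty t^{-\alpha-1}\pi(tp(x))\,dt=\frac{\Gamma(\kappa)}{m!}p(x)^\alpha,\qquad\int_0^\infty t^{-\alpha}\pi(tp(x))\,dt=\kappa\,\frac{\Gamma(\kappa)}{m!}p(x)^{\alpha-1}.\tag{6}$$

These identities suggest reading one batch of random length $t$ and returning a letter that occurs in it exactly $m$ times. If $t$ has density proportional to $t^{-\alpha-1}\sum_x\pi(tp(x))$, its mean is $\kappa K$.

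That density depends on $p$. We therefore predict, from a much shorter batch, how many letters will occur exactly $m$ times. A separate branch restores the probability lost when the prediction is too small. The first lemma provides a way to start the procedure.

**Lemma 3.** *Let $\alpha>1$, and let $g_n$ be the probability that no letter occurs $a$ or more times in a batch of length $n$. There are constants $A$ and $C$, depending only on $a$, such that the following hold.*

1. *For $n>0$ and $r\in\{a,a+1\}$, a trial of cost $2n$ returns each $x$ with probability $g_n(np(x))^r/A$.*
2. *If $n$ is the first time at which some letter has occurred $a$ times, then $E[n]\le C/\|p\|_a$ and $E[g_nn^\alpha]\ge(2\|p\|_a)^{-\alpha}/8$.*

*Proof.* 1) Read a batch of length $2n$. Let $M$ be its counts, and let $N$ and $N'$ be the counts in its two halves. The variable

$$F_x:=1_{\{\max_yN_y<a\}}\,N'_x(N'_x-1)\cdots(N'_x-r+1)$$

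has mean $g_n(np(x))^r$. Given $M$, the $N_y$ are independent $\mathrm{Bin}(M_y,1/2)$ variables, so $E[F_x\mid M]$ can be computed without knowing $p$.

There is $c>0$ with $P(\mathrm{Bin}(k,1/2)<a)\le e^{-ck}$ for all $k\ge a$. With $H:=\sum_{y:M_y\ge a}M_y$, we get

$$\sum_xE[F_x\mid M]\le H^re^{-cH}\le A$$

for a suitable $A$. Return $x$ with probability $E[F_x\mid M]/A$.

2) We have $P(n>u)=g_u$. At $u=1/\|p\|_a$, all the means $up(x)$ are at most one, so

$$g_u\le\exp\Big(-\sum_xe^{-1}(up(x))^a/a!\Big)=\exp\big(-1/(e\,a!)\big).$$

Since $g_{ju}\le g_u^j$ for integers $j\ge1$, the bound on $E[n]$ follows.

At $u=1/(2\|p\|_a)$, a union bound gives $1-g_u\le\sum_x(up(x))^a\le1/2$. The law of $n$ has no atoms. Hence, for an independent copy $n'$,

$$E[g_nn^\alpha]\ge u^\alpha P(n'>n>u)=u^\alpha g_u^2/2\ge u^\alpha/8.\qquad∎$$

For the rest of this section $\alpha$ is a non-integer, so $m=a+1$ and $\beta+\kappa=1$. Fix $R\ge1$ and $\eta\in(0,1]$. From now on, $C$ denotes constants that depend only on $\alpha$, $R$ and $\eta$.

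Consider a *pilot* batch of length $t/R$ with counts $N$, and an independent *main* batch of length $t$ with counts $N'$. Let $v(j):=\binom ja2^{a-j}$. For a finitely supported function $\varphi$ on the integers $j>a$, extended by zero, define

$$V:=\sum_xv(N_x),\qquad U:=\sum_x\varphi(N_x)+2\eta V,$$

$$\widehat W:=\min\{U_+,\,2R^aV\},\qquad W:=\#\{x:N'_x=m\}.$$

Each sum has finitely many nonzero terms. The statistic $\widehat W$ is the prediction of $W$.

For $0<s\le1/(R+1)$, regard the two batches as disjoint parts of a *long* batch of length $t/(Rs)$, with counts $M$. Given $M$, each draw falls independently in the pilot with probability $s$ and in the main batch with probability $Rs$. In particular, the pairs $(N_x,N'_x)$ are conditionally independent, with laws that do not involve $p$. The binomial theorem gives $E[v(N_x)\mid M]=\mu(M_x)$, where

$$\mu(k):=\binom kas^a(1-s/2)^{k-a}.$$

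Put $\bar\mu:=\sum_x\mu(M_x)$.

**Lemma 4.** *There are $\varphi$, $s$ and $C_0>0$, depending only on $\alpha$, $R$ and $\eta$, such that for all $t$, $p$ and $M$,*

$$E\big[(W-\widehat W)_+\mid M\big]\le C_0\min\{1,\bar\mu\},\tag{7}$$

$$E[\widehat W]\le E[W]+3\eta E[V]+C_0\min\{1,E[V]\}.\tag{8}$$

*Proof.* Write $b_j(k,s):=\binom kjs^j(1-s)^{k-j}$. Fix $j>a$ and $\rho\ge1$. For $k\ge a$ and $\lambda:=(k-a)s$,

$$\frac{b_j(k,\rho s)}{\mu(k)}=\frac{a!\,\rho^j}{j!}\,(1-\rho s)^{a-j}\Big(\frac{1-\rho s}{1-s/2}\Big)^{k-a}\prod_{i=0}^{j-a-1}(\lambda-is).$$

When $\rho s\le1/2$, this is at most a constant times $\lambda^{j-a}e^{-\lambda/2}$, because $(1-\rho s)/(1-s/2)\le e^{-s/2}$. Combining this tail bound with uniform convergence for bounded $\lambda$, we obtain

$$\sup_{k\ge a}\Big|\frac{b_j(k,\rho s)}{\mu(k)}-\frac{a!\,\rho^j}{j!}\lambda^{j-a}e^{-(\rho-1/2)\lambda}\Big|\to0\qquad(s\to0).\tag{9}$$

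The functions $\lambda^ie^{-\lambda/2}$, $i\ge1$, span a uniformly dense subspace of the continuous functions on $(0,\infty)$ that vanish at both ends. Indeed, suppose that a finite signed measure $\sigma$ annihilates them. The function $\int\lambda e^{-z\lambda}\sigma(d\lambda)$ is analytic for $\operatorname{Re}z>0$ and vanishes with all its derivatives at $z=1/2$. Uniqueness of Laplace transforms gives $\sigma=0$, and the Hahn–Banach theorem gives the density.

Apply this to $f(\lambda):=(R^m/m)\lambda e^{-(R-1/2)\lambda}$, which is the limit in (9) for $j=m$ and $\rho=R$. We obtain $\varphi$ with

$$\sup_{\lambda\ge0}\Big|\sum_j\varphi(j)\frac{a!}{j!}\lambda^{j-a}e^{-\lambda/2}-f(\lambda)\Big|\le\frac\eta2 .$$

Also $\max f\le(2/e)R^a<R^a$. By (9), we can fix $s$ so small that

$$\Big|\sum_j\varphi(j)b_j(k,s)-b_m(k,Rs)\Big|\le\eta\mu(k),\qquad b_m(k,Rs)\le R^a\mu(k).\tag{10}$$

These inequalities hold for all $k\ge0$, since every term vanishes for $k<a$.

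Let $D$ be any one of $U$, $U-W$ and $2R^aV-W$. Given $M$, it is a sum of independent terms indexed by $x$. By (10), its conditional mean $\bar D$ is at least $\eta\bar\mu$. The function $v$ is bounded and $|\varphi|\le Cv$. So the absolute value and the square of the $x$-th term are both at most $C(v(N_x)+1_{\{N'_x=m\}})$. Using (10) again,

$$E\big[|D|\mid M\big]\le C\bar\mu,\qquad\mathrm{Var}(D\mid M)\le C\bar\mu .$$

When $\bar\mu>0$, the elementary inequality $D_-\le(D-\bar D)^2/(4\bar D)$ gives $E[D_-\mid M]\le C$. Thus, in all cases,

$$E[D_-\mid M]\le C\min\{1,\bar\mu\}.$$

Now (7) follows from $(W-\widehat W)_+\le(U-W)_-+(2R^aV-W)_-$.

For (8), note that $\widehat W\le U+U_-$ and that $E[U\mid M]\le E[W\mid M]+3\eta\bar\mu$ by (10). Take expectations, using $E[\bar\mu]=E[V]$ and Jensen's inequality. ∎

We now describe one trial. It uses a *scale* $n$, a *gate* that opens with probability $g$, and *tags* of orders $r\in\{a,m\}$. A tag of order $r$ returns $x$ with probability $g\,p(x)^r/A_r$.

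- For $\alpha>1$, generate $n$ from fresh draws as in Lemma 3(2), and put $g=g_n$. The gate checks that no letter occurs $a$ or more times in a batch of length $n$. The tags are those of Lemma 3(1), with $A_r=An^{-r}$.
- For $\alpha<1$, put $n=g=1$. The gate always opens. The tag of order $0$ is a uniform letter, with $A_0=d$. The tag of order $1$ is one draw, with $A_1=1$.

Given $n$, choose a branch and a length $t$ in proportion to the following densities.

| Branch | Density | Range |
|---|---|---|
| Short | $A_m\,t^{\kappa-1}/m!$ | $0<t\le n$ |
| Main | $2A_a\,t^{-\beta-1}/a!$ | $t>n$ |
| Repair | $C_0\,t^{-\alpha-1}$ | $t>n$ |

Their total mass $\Lambda$ is finite and known. For $\alpha>1$ it equals $\Lambda_0n^{-\alpha}$, with $\Lambda_0$ constant. The trial fails whenever a tag returns nothing, the gate stays closed, or the steps below return no letter.

*Short branch.* Obtain a tag $x$ of order $m$. Read a batch of length $t$, and return $x$ if it does not occur in the batch.

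*Main branch.*

1. Obtain a tag $y$ of order $a$.
2. Read a batch of length $t/R$. At each occurrence of $y$, fail at once with probability $1/2$.
3. Add $a$ to the count of $y$. Use the resulting counts as $N$, and continue with probability $\widehat W/(2R^aV)$.
4. Read a batch of length $t$, with counts $N'$. With probability $\min\{1,W/\widehat W\}$, return a uniform letter among the $W$ letters that occur exactly $m$ times.

*Repair branch.* Run the gate, draw $\xi$ uniformly from $[0,1]$, and read a long batch with counts $M$. Starting at $0$, lay out consecutive intervals of lengths

$$\frac1{C_0}E\Big[\frac{(W-\widehat W)_+}{W}1_{\{N'_x=m\}}\ \Big|\ M\Big],\qquad x\in\mathcal X,$$

with the convention $0/0=0$. Return the letter whose interval contains $\xi$. By (7), the total length is at most $\min\{1,\bar\mu\}$.

When $\alpha<1$, the quantity $\bar\mu=\sum_x(1-s/2)^{M_x}$ decreases as the long batch is read. In that case the repair branch fails as soon as the running value of $\bar\mu$ falls below $\xi$. This saves draws and does not change the output.

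**Lemma 5.** *Given $n$, the trial returns each $x$ with probability $\dfrac g\Lambda\dfrac{\Gamma(\kappa)}{m!}p(x)^\alpha$. It reaches step 4 of the main branch, with length in $dt$, with probability $(g/\Lambda)\,t^{-\alpha-1}E[\widehat W]\,dt$ for $t>n$.*

*Proof.* Here $E$ refers to independent, unmodified pilot and main batches. Let $e_y$ be the unit vector at $y$. For every $\psi\ge0$, the Poisson probabilities satisfy

$$\frac{(tp(y)/R)^a}{a!}E\big[2^{-N_y}\psi(N+ae_y)\big]=E\big[v(N_y)\psi(N)\big].$$

Sum over $y$, and include the tag probability and the branch density. The counts formed in step 3 then have density $(g/\Lambda)\,t^{-\alpha-1}\,2R^aV$ with respect to $dt$ and the unmodified pilot law. The thinning in step 3 replaces $2R^aV$ by $\widehat W$. This proves the second claim.

For $t>n$, the main and repair branches together therefore return $x$ with density

$$\frac g\Lambda\,t^{-\alpha-1}E\Big[\frac{\min\{\widehat W,W\}+(W-\widehat W)_+}{W}1_{\{N'_x=m\}}\Big]=\frac g\Lambda\,t^{-\alpha-1}\pi(tp(x)).$$

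For $t\le n$, the short branch returns $x$ with density $(g/\Lambda)\,t^{\kappa-1}p(x)^me^{-tp(x)}/m!$, which is the same expression. Integrate over $t$ using (6). ∎

## VI. Derivation of the Optimal Cost

We can now match the converse.

**Theorem 6 (Cost of escort sampling).** *Let $\alpha>0$, $\alpha\ne1$. Every exact sampler satisfies $E_p[T]\ge(\lceil\alpha\rceil-\alpha)K$ at every $p\in\mathcal P$. For each $\varepsilon>0$ there is an exact sampler such that*

$$E_p[T]\le(\lceil\alpha\rceil-\alpha+\varepsilon)K+C_{\alpha,\varepsilon}L\qquad\text{for all }p\in\mathcal P.\tag{11}$$

*The constant does not depend on the alphabet. For $\alpha>1$, the sampler only tests draws for equality and needs no knowledge of the alphabet.*

*Proof.* The lower bound is Theorem 1. For the upper bound, first let $\alpha$ be a non-integer, and repeat the trial of Section V until it succeeds. Every trial terminates almost surely, and the sampler is exact by Lemma 5. We may assume $K<\infty$.

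Given $n$, write the expected costs of the pilot, main and long batches as $(g/\Lambda)I_1$, $(g/\Lambda)I_2$ and $(g/\Lambda)I_3$.

A pilot with tag $y$ is abandoned at rate $p(y)/2$. Hence

$$I_1\le\frac2{a!}\sum_yp(y)^a\int_0^\infty t^{-\beta-1}\min\Big\{\frac tR,\frac2{p(y)}\Big\}dt\le\frac{4R^{-\beta}}{\beta\kappa}Z_{\alpha-1}.$$

By Lemma 5, $I_2=\int_n^\infty t^{-\alpha}E[\widehat W]\,dt$. We have

$$E[W]=\sum_x\pi(tp(x)),\qquad E[V]=\sum_x\frac{(tp(x)/R)^a}{a!}e^{-tp(x)/(2R)}.$$

So (6) and (8) give

$$I_2\le\Big(\kappa\frac{\Gamma(\kappa)}{m!}+3\eta\frac{2^\kappa\Gamma(\kappa)}{a!}R^{1-\alpha}\Big)Z_{\alpha-1}+J,\qquad J:=C_0\int_n^\infty t^{-\alpha}\min\{1,E[V]\}\,dt .$$

The success probability of a trial is $E[g/\Lambda]\,\Gamma(\kappa)Z_\alpha/m!$. In (2), the factor $E[g/\Lambda]$ cancels from the terms proportional to $Z_{\alpha-1}$. These terms contribute at most

$$\big(\kappa+C_\alpha R^{-\beta}+C_\alpha\eta R^{1-\alpha}\big)K,$$

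where $C_\alpha$ depends only on $\alpha$. Choose $R$ and then $\eta$ so that this is at most $(\kappa+\varepsilon/2)K$. We show that all other costs contribute at most $C\|q/p\|_\gamma$ for some $\gamma>1$, the norm being taken with respect to counting measure.

*Case $\alpha>1$.* The scale, the tags, the gate and the short batch cost at most $4E[n]$ per trial. The long batch has length $t/(Rs)$, so

$$J+I_3\le C\int_n^\infty t^{-\alpha}dt\le Cn^{1-\alpha}.$$

Since $g/\Lambda\le n^\alpha/\Lambda_0$, the remaining cost per trial is at most $C\,E[n]$. By Lemma 3(2), its contribution to (2) is at most

$$\frac{C\,E[n]}{E[g_nn^\alpha]\,Z_\alpha}\le C\frac{\|p\|_a^{\alpha-1}}{Z_\alpha}=C\|q/p\|_\gamma,\qquad\gamma:=\frac a{\alpha-1}>1.\tag{12}$$

*Case $\alpha<1$.* At elapsed time $u$, a long batch is still being read with probability at most $\min\{1,\sum_xe^{-su\,p(x)/2}\}$. Exchanging the integrals over $t$ and $u$ gives

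$$I_3\le C\int_0^\infty u^{-\alpha}\min\Big\{1,\sum_xe^{-su\,p(x)/2}\Big\}du .$$

The integral $J$ obeys the same bound with $1/R$ in place of $s$. Since $e^{-z}\le Cz^{2\alpha-2}$ for $z>0$,

$$J+I_3\le C\int_0^\infty u^{-\alpha}\min\{1,u^{2\alpha-2}Z_{2\alpha-2}\}\,du\le CZ_{2\alpha-2}^{1/2}.$$

The only other draws occur in the short branch. They cost at most $2/(\kappa\Lambda)$ per trial, and $Z_{2\alpha-2}\ge1$. The contribution to (2) is thus at most $CZ_{2\alpha-2}^{1/2}/Z_\alpha=C\|q/p\|_2$.

In both cases, Young's inequality gives

$$C\|q/p\|_\gamma\le CK^{1/\gamma}L^{1-1/\gamma}\le\frac\varepsilon2K+C_{\alpha,\varepsilon}L,\tag{13}$$

which proves (11).

For an integer $\alpha\ge2$, let the trial generate $n$ and return the tag of order $a=\alpha$ from Lemma 3. Its repetition is exact, and its whole cost is bounded as in (12). Then (13) completes the proof. ∎

Let $T^*_\alpha(d,\delta)$ be the infimum of $\sup_pE_p[T]$ over samplers on $d$ letters whose output law is within total variation $\delta$ of $p^{(\alpha)}$ for every $p\in\mathcal P$.

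**Corollary 7.** *For every $\alpha>1$ and every sequence $\delta_d\to0$, including $\delta_d\equiv0$,*

$$\lim_{d\to\infty}\frac{T^*_\alpha(d,\delta_d)}d=\lceil\alpha\rceil-\alpha .$$

*Proof.* Chebyshev's sum inequality gives $Z_{\alpha-1}Z_1\le dZ_\alpha$, so $K\le d$. Also $L\le1/\|p\|_\alpha\le d^{1-1/\alpha}$. Theorem 6 then gives the upper bound. The lower bound is trivial at integer orders, and otherwise follows from Theorem 2 by letting $h\to0$. ∎

*Remark 1.*

1. Let $\alpha$ be a non-integer. Since $L\le K$, one sampler is optimal within a constant factor at every $p$, even against exact samplers designed for that $p$. A finite cost is possible if and only if $\sum_xp(x)^{\alpha-1}<\infty$. Whenever $K/L\to\infty$, the least cost at $p$ is $(\kappa+o(1))K$.
2. For Zipf's law $p(x)\propto1/x$ on $d$ letters and $1<\alpha<2$, we have $K\sim d^{2-\alpha}\log d/((2-\alpha)\zeta(\alpha))$ and $L=O(\log d)$. The least cost is therefore asymptotic to $d^{2-\alpha}\log d/\zeta(\alpha)$.
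3. For an integer $\alpha\ge2$, Theorem 1 forces the sampler to wait for an α-fold repetition. By the proof of Lemma 3(2), this costs at least $1/(4\|p\|_\alpha)$. The bound (12) matches it within a constant, in agreement with the collision scale of [8].
4. The term in $L$ cannot be dropped from (11). At the uniform distribution, $K=d$, while Theorem 1 gives a cost of at least $\kappa d+\alpha$.

## VII. Conclusion

The α-Fisher matrix of [3], [4] determines how much data is needed to pass from an unknown distribution to its escort. At a non-integer order, when no single letter dominates the sum $K$, the least number of observations for one exact draw is asymptotic to $\lceil\alpha\rceil-\alpha$ times the trace of this matrix relative to the Fisher matrix. The factor arises because the output letter must be observed $\lceil\alpha\rceil$ times. For $\alpha>1$, it also governs the minimax cost under vanishing error. These results concern the number of observations only. The constant $C_{\alpha,\varepsilon}$ comes from a density argument and is not explicit, and we have not bounded the arithmetic cost of the sampler.
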